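# A short proof of the non-asymptotic superlinear convergence of Nesterov accelerated BFGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sahu and Pattanaik gave a local convergence rate of the form $(1/k)^{k/4}$ for the Nesterov accelerated BFGS method (NA-BFGS) on smooth, strongly convex functions whose Hessian is Lipschitz continuous at the minimizer. We give a short, self-contained proof of their theorem, with their hypotheses and constants. In a basis adapted to the step, the inverse BFGS update changes only one row and one column, and the secant equation controls their new entries. The momentum is handled by a triangle inequality. The same argument gives the faster rate $(1/k)^{k/2}$.

**Keywords:** Nesterov accelerated BFGS, Quasi-Newton method, Superlinear convergence, Local convergence, Non-asymptotic analysis

## 1 Introduction

We consider the minimization of a twice continuously differentiable, strongly convex function $f:\mathbb R^d\to\mathbb R$. Our aim is an explicit bound on the error of NA-BFGS after $k$ iterations.

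The local superlinear convergence of classical BFGS goes back to Broyden, Dennis and Moré ([1], [2]), who measured the error of the matrix approximation in a weighted Frobenius norm. Explicit rates of the form $(1/k)^{k/2}$ are due to Rodomanov and Nesterov [3], who used the trace and log-determinant potential of Byrd and Nocedal [4], and to Jin and Mokhtari [5], who used the Frobenius norm.

NA-BFGS ([6], [7]) takes each quasi-Newton step from an extrapolated point. Sahu and Pattanaik [8, Theorem 2] obtained the rate $(1/k)^{k/4}$ for it by adapting [5]. Their argument imports the main matrix estimate of [5]. That estimate is proved by passing to the direct update, splitting it into an ideal update and a perturbation, and expanding the trace of a square. They then carry the momentum terms through each estimate, compare iterates two steps apart, and treat even and odd $k$ separately. The other established route ([3], [4]) needs inverse and determinant formulas for the update, and logarithmic inequalities to turn the decrease of the potential into a contraction factor.

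Two observations remove these steps.

1. The required matrix estimate follows by looking at one row and one column of the inverse approximation (Lemma 2). The update is never expanded or compared with an ideal one.
2. The larger of the errors at the iterate and at the extrapolated point satisfies a one-step recursion (Theorem 1). This separates the momentum from the matrix analysis, and it doubles the exponent in the rate.

The Frobenius potential and the joint induction on the iterates and matrices come from [1]. The weighted notation and the final use of the Cauchy–Schwarz and AM–GM inequalities follow [3], [5] and [8]. For quadratic $f$, Lemma 2 is the classical projection property of BFGS; see [9], [5, Lemma 3.3] and [10, proof of Lemma 3]. Our point is that the same reasoning applies directly to the actual secant pair. Secant errors then enter through their squares, as they are known to do for the log-determinant potential; see [11] for a recent asymptotic result of that kind. The proofs below do not rely on any of these results.

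Sections 2–4 fix the notation, the method and the hypotheses. Section 5 analyses a single step. Section 6 proves linear convergence, and Section 7 proves the main theorem.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $x_*$ be the minimizer of $f$ and let $H=\nabla^2f(x_*)$. For an iterate $x_k$ and a Hessian approximation $B_k=W_k^{-1}$, put

$$
r_k=H^{1/2}(x_k-x_*),\qquad \sigma_k=\frac{M}{m^{3/2}}\|r_k\|,\qquad \hat B_k=H^{-1/2}B_kH^{-1/2},
$$

where $m$ and $M$ are the constants of Section 4.

## 3 Nesterov accelerated BFGS

The method starts from $x_0\ne x_*$, a symmetric matrix $W_0\succ0$ and $v_0=0$. Given momentum parameters $\mu_k$, it computes

$$
z_k=x_k+\mu_kv_k,\qquad x_{k+1}=z_k-W_k\nabla f(z_k),\qquad v_{k+1}=x_{k+1}-x_k. \tag{1}
$$

With $s_k=x_{k+1}-z_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(z_k)$, the next matrix is

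$$
W_{k+1}=\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)^TW_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}. \tag{2}
$$

If $s_k\neq0$, strong convexity gives $s_k^Ty_k>0$. The matrix $W_{k+1}$ is then symmetric and satisfies the secant equation $W_{k+1}y_k=s_k$. If $s_k=0$, we set $W_{k+1}=W_k$.

## 4 Assumptions

The first three assumptions are those of [8].

1. The function $f$ is $C^2$, and $mI\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $m>0$.

2. For all $x$, we have $\|\nabla^2f(x)-H\|\le M\|x-x_*\|$.

3. We have $\sigma_0\le\epsilon$ and $\|\hat B_0-I\|_F\le\delta$, where $\epsilon\in(0,\frac13)$, $\delta\in(0,\frac12)$ and $\rho\in(0,1)$ satisfy
$$
\frac{3+\epsilon}{1-\epsilon}\cdot\frac{3\epsilon}{1-\rho}\le\delta,\qquad \rho\ge\frac{\epsilon/2+2\delta}{1-2\delta}. \tag{3}
$$

4. For all $k\ge0$,
$$
0\le\mu_k\le\tfrac14\big(\sigma_k+(1-\rho)\rho^k\epsilon\big). \tag{4}
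$$

Assumption 4 is weaker than the momentum hypothesis of [8], which appears there in two forms. Put

$$
g=\frac{L/m+1+2\delta}{1-2\delta},\qquad c=\frac{1-\rho}{2g(1-2\delta)(1+\rho)}\le\frac{1-\rho}4 .
$$

Condition (32) of [8] reads $\mu_k\le c\sigma_k$, while condition (58) and Algorithm 2 of [8] have $\mu_k\le c\rho^k\sigma_0$. Either one implies (4).

We may suppose that $M>0$. If $M=0$, all the assumptions remain true for a sufficiently small positive $M$, and the final bounds do not involve $M$.

The two inequalities in (3) give $9\epsilon\le\delta$ and $\delta<\frac14$, respectively. Hence

$$
\eta:=\frac{\delta}{1-\delta}\le\frac13,\qquad \epsilon\le\frac\eta9,\qquad \epsilon\le\frac1{36}. \tag{5}
$$

## 5 Important Lemmas

Let $\kappa=M/m^{3/2}$. Take $\kappa H^{1/2}(x-x_*)$ as the new variable, $\kappa^2(f-f(x_*))$ as the new objective, and $H^{1/2}W_kH^{1/2}$ as the new matrix. Steps are multiplied by $\kappa H^{1/2}$ and gradients by $\kappa H^{-1/2}$, so (1) and (2) keep their form. The new Hessian is $H^{-1/2}\nabla^2f(x)H^{-1/2}$, and its distance from $I$ is at most $\frac Mm\|x-x_*\|\le\|\kappa H^{1/2}(x-x_*)\|$.

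We use these coordinates in Sections 5 and 6 and in all proofs. Thus

$$
x_*=0,\qquad f(0)=0,\qquad \|\nabla^2f(x)-I\|\le\|x\|,\qquad \sigma_k=\|x_k\|,\qquad \hat B_k=B_k. \tag{6}
$$

**Lemma 1.** *For all $x,z\in\mathbb R^d$,*

$$
\|\nabla f(x)-\nabla f(z)-(x-z)\|\le\frac{\|x\|+\|z\|}{2}\|x-z\|,\qquad \Big|f(x)-\frac{\|x\|^2}2\Big|\le\frac{\|x\|^3}6 .
$$

*Proof.* The two differences equal

$$
\int_0^1\big(\nabla^2f(tx+(1-t)z)-I\big)(x-z)\,dt\quad\text{and}\quad\int_0^1(1-t)\,x^T\big(\nabla^2f(tx)-I\big)x\,dt.
$$

Apply (6) under the integrals. □

**Lemma 2.** *Let $W$ be symmetric, let $s^Ty>0$, and let $W_+$ be the update (2) of $W$ with the pair $(s,y)$. Then*

$$
\|W_+-I\|_F^2+\frac{\|(W-I)s\|^2}{\|s\|^2}\le\|W-I\|_F^2+2\,\frac{\|W_+(s-y)\|^2}{\|s\|^2}.
$$

*Proof.* Choose an orthonormal basis whose first vector is $s/\|s\|$. By (2), $p^TW_+p'=p^TWp'$ whenever $p,p'\perp s$. So $W-I$ and $W_+-I$ agree outside the first row and column.

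For a symmetric matrix $E$, the squares of the entries in that row and column sum to a number between $\|Es\|^2/\|s\|^2$ and $2\|Es\|^2/\|s\|^2$. Use the lower bound for $W-I$ and the upper bound for $W_+-I$. Finally, $(W_+-I)s=W_+(s-y)$ by the secant equation. □

Define the matrix error and the contraction factor of a step by

$$
e_k=\|W_k-I\|_F,\qquad \theta_k=\frac{\|x_{k+1}\|}{\|z_k\|}.
$$

If $z_k=0$, then $x_{k+1}=0$, and we put $\theta_k=0$.

**Lemma 3.** *If $e_k\le\frac38$ and $\|z_k\|\le\frac1{36}$, then*

$$
\theta_k\le\tfrac25\qquad\text{and}\qquad e_{k+1}^2+\tfrac16\theta_k^2\le e_k^2+9\|z_k\|^2. \tag{7}
$$

*Proof.* We drop the index $k$ and write $+$ for $k+1$. The case $z=0$ is trivial, so let $z\neq0$. The eigenvalues of $W$ lie in $[\frac58,\frac{11}8]$. By Lemma 1, the vector $w=z-\nabla f(z)$ satisfies $\|w\|\le\frac12\|z\|^2$. Since $s=-W\nabla f(z)$, we can write $x_+=z+s$ in two ways:

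$$
x_+=(I-W)z+Ww=W^{-1}(W-I)s+w .
$$

The first gives $\theta\le\frac38+\frac{11}8\cdot\frac1{72}<\frac25$, so $0<\|s\|\le\frac75\|z\|$. Put $a=\|(W-I)s\|/\|s\|$. The second gives $\theta\le\frac85\cdot\frac75\,a+\frac12\|z\|$. By Cauchy–Schwarz,

$$
\tfrac16\theta^2\le a^2+\|z\|^2. \tag{8}
$$

As $\|x_+\|\le\|z\|$, Lemma 1 gives $\|y-s\|\le\|z\|\|s\|$. Lemma 2 therefore yields

$$
e_+^2+a^2\le e^2+2\|W_+\|^2\|z\|^2. \tag{9}
$$

In particular, $\|W_+\|\le1+e_+\le\frac{11}8+\frac{\sqrt2}{36}\|W_+\|$, so $\|W_+\|\le2$. Insert this into (9) and add (8). □

## 6 Linear Convergence of Nesterov Accelerated BFGS

**Theorem 1.** *Suppose that Assumptions 1–4 hold, and let $u_k=\max\{\|x_k\|,\|z_k\|\}$. Then, for all $k\ge0$,*

$$
u_k\le2^{-k}\epsilon,\qquad e_k^2+\frac16\sum_{t=0}^{k-1}\theta_t^2\le\frac76\eta^2, \tag{10}
$$

*and*

$$
u_{k+1}\le(\theta_k+2\mu_{k+1})\,u_k. \tag{11}
$$

*Proof.* We have $u_0=\sigma_0\le\epsilon$ and $e_0\le\|B_0^{-1}\|\,\|I-B_0\|_F\le\eta$, so (10) holds for $k=0$.

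Suppose that (10) holds up to index $k$. For $t\le k$, (5) gives $\|z_t\|\le\frac1{36}$ and $e_t^2\le\frac7{54}<(\frac38)^2$. Hence Lemma 3 applies at steps $0,\dots,k$. Summing (7) gives

$$
e_{k+1}^2+\frac16\sum_{t=0}^{k}\theta_t^2\le\eta^2+9\epsilon^2\sum_{t\ge0}4^{-t}=\eta^2+12\epsilon^2\le\frac76\eta^2 .
$$

Next, $\|x_{k+1}\|\le\theta_ku_k\le u_k$, and so $\|v_{k+1}\|\le2u_k$. The triangle inequality for $z_{k+1}=x_{k+1}+\mu_{k+1}v_{k+1}$ proves (11). Since $\sigma_{k+1}\le\epsilon$, condition (4) gives $2\mu_{k+1}\le\epsilon$. Thus $u_{k+1}\le(\frac25+\frac1{36})u_k\le\frac12u_k$, which completes the induction. □

## 7 Superlinear Convergence of Nesterov Accelerated BFGS

The outer bounds in (12) and (13) are Theorem 2 of [8]. The middle expressions give the improved rate.

**Theorem 2.** *Suppose that Assumptions 1–4 hold, and let $\eta=\delta/(1-\delta)$. Then, for all $k\ge1$,*

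$$
\frac{\|r_k\|}{\|r_0\|}\le\Big(\frac{8\eta^2}{k}\Big)^{k/2}\le\Big(\frac{M_1q\sqrt k+M_2}{k}\Big)^{k/2} \tag{12}
$$

*and*

$$
\frac{f(x_k)-f(x_*)}{f(x_0)-f(x_*)}\le(1+\epsilon)\Big(\frac{8\eta^2}{k}\Big)^{k}\le(1+\epsilon)^2\Big(\frac{M_1q\sqrt k+M_2}{k}\Big)^{k}, \tag{13}
$$

*where $q=\sqrt{\frac{1+2\delta}{1-2\delta}}$, $P=\rho(1+\mu_0+\rho)+\mu_0$, and*

$$
M_1=4\delta P\Big(1+\frac\epsilon2\Big),\qquad M_2=\Big(\Big(1+\frac\epsilon2\Big)\frac Lm+1\Big)\frac{\epsilon}{g(1-2\delta)}+P\Big(1+\frac\epsilon2\Big)\frac{\epsilon}{1-\rho}.
$$

*Proof.* By (10) and Cauchy–Schwarz, $\sum_{t<k}\theta_t\le\eta\sqrt{7k}$. By (4), (10) and (5),

$$
2\sum_{t\ge1}\mu_t\le\frac\epsilon2\sum_{t\ge1}\big(2^{-t}+(1-\rho)\rho^t\big)\le\epsilon\le\frac\eta9 .
$$

Multiply the inequalities (11) and apply AM–GM. Since $\sqrt7+\frac19<\sqrt8$,

$$
\frac{\|r_k\|}{\|r_0\|}\le\frac{u_k}{u_0}\le\prod_{t=0}^{k-1}(\theta_t+2\mu_{t+1})\le\Big(\frac{\eta\sqrt{7k}+\eta/9}{k}\Big)^k\le\Big(\frac{8\eta^2}k\Big)^{k/2}.
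$$

Moreover, (3), $P\ge\rho$ and $q\ge1$ give

$$
8\eta^2\le\frac{8\delta^2}{1-2\delta}\le4\delta\rho\le M_1\le M_1q\sqrt k+M_2 .
$$

This proves (12). Finally, $\|x_k\|$ and $\|x_0\|$ are at most $\epsilon$, so Lemma 1 yields

$$
\frac{f(x_k)-f(x_*)}{f(x_0)-f(x_*)}\le\frac{1+\epsilon/3}{1-\epsilon/3}\cdot\frac{\|x_k\|^2}{\|x_0\|^2}\le(1+\epsilon)\frac{\|r_k\|^2}{\|r_0\|^2},
$$

and (13) follows. □

**Remark 1.** Under the condition $\mu_k\le c\sigma_k$ of [8], the quotients of successive errors also tend to zero, unless $x_*$ is reached exactly. Indeed, in the coordinates (6) we have $\|z_k\|\le(1+2c\epsilon)\|x_k\|\le2\|x_k\|$. Hence $\|r_{k+1}\|\le2\theta_k\|r_k\|$, and $\theta_k\to0$ by (10).

For the initial conditions in Corollaries 7.1 and 7.2 of [8], the theorem takes the following form.

**Corollary 7.1.** *Suppose that Assumptions 1 and 2 hold, $\sigma_0\le\frac1{240}$, $\|\hat B_0-I\|_F\le\frac1{10}$, and $0\le\mu_k\le2^{-k}/1920$ for all $k$. Then, for all $k\ge1$,*

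$$
\frac{\|r_k\|}{\|r_0\|}\le\Big(\frac1{10k}\Big)^{k/2},\qquad \frac{f(x_k)-f(x_*)}{f(x_0)-f(x_*)}\le\frac{241}{240}\Big(\frac1{10k}\Big)^{k}.
$$

*The condition on $\hat B_0$ holds if $B_0=\nabla^2f(x_0)$ and $\sigma_0\le\frac1{10\sqrt d}$.*

*Proof.* The values $\epsilon=\frac1{240}$, $\delta=\frac1{10}$ and $\rho=\frac12$ satisfy (3) and (4), and $8\eta^2=\frac8{81}<\frac1{10}$. If $B_0=\nabla^2f(x_0)$, then (6) gives $\|\hat B_0-I\|_F\le\sqrt d\,\sigma_0$. □

## 8 Conclusion

The theorem of Sahu and Pattanaik follows from a comparison of one row and column, one induction, and the AM–GM inequality. The proof also shows that, under their hypotheses, NA-BFGS has the same $(1/k)^{k/2}$ guarantee as classical BFGS. The choice $\mu_k=0$ is allowed, so the argument also gives a short proof of a dimension-free local BFGS rate of the type established in [5]. As in [8], the result is local and concerns decaying momentum. It does not show that momentum makes BFGS faster.
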